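# A Short Convergence Proof for Byzantine-Resilient Collaborative Learning with Sub-Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The BRCL algorithm of Yuan et al. trains pruned sub-models on heterogeneous clients and filters their updates, region by region, around a geometric median. Its main theorem bounds the average squared gradient norm in the presence of Byzantine clients. We give a shorter, self-contained proof that needs no accumulated-drift lemma. The error of a benign update, measured in root mean square, is bounded by one induction at the price of a factor $1/(1-\eta LT)$. The cross term of the descent inequality carries the reciprocal factor, and the two cancel. The theorem follows under its original hypotheses, with its original constants and also with smaller ones. The same estimates give an explicit stepsize for every filtering threshold $\tau<1$.

**Index Terms**—Byzantine resilience, collaborative learning, sub-model training, geometric median, convergence analysis.

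## I. INTRODUCTION

Edge devices that train a model together often cannot hold all of it, and some of them may be faulty or hostile. Yuan et al. [12] address both difficulties with BRCL. Each client runs $T$ stochastic-gradient steps on a few regions of the model, and the server aggregates each region robustly over the clients that hold it. Their main result [12, Theorem VI.1] shows convergence to a stationary neighborhood when every region has at least $2f+1$ clients and at most $f$ clients are Byzantine.

The proof in [12] follows the usual plan for local SGD. It expands the squared distance from each local iterate to the global model, sums over the local steps, and solves for the accumulated drift. A second expansion converts this drift into an error bound for the transmitted update. The four resulting coefficients are then carried through a median lemma, a filtering lemma, and the descent inequality. The server, however, sees only the transmitted update. This suggests a question: *can its error be bounded directly, without weakening the theorem?*

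We show that it can. Our contributions are the following.

- We replace the drift lemma and the update-error lemma by one induction on the update error. It uses only the triangle inequality and the orthogonality of the noise, and it produces a single scalar radius that passes through the median and the filter.
- We show that the descent step cancels the factor lost in this induction. This proves the full theorem, and the drift corrections in its constants can be reduced or dropped.
- We derive an explicit stepsize for every threshold $\tau\in(0,1)$ and any number of regions.

## II. RELATED WORK

### A. Local and Resource-Constrained Training

Bounds on squared client drift are a standard part of the analysis of local SGD [6], [9]. Zhou et al. [13] analyze masked local training under a bounded-gradient assumption. The pruning condition and the minimum coverage used below already appear in their work. Treating a round as one inexact gradient step is also established practice; see Wang et al. [10], and Ajalloeian and Stich [1] for biased gradients in general. Glasgow et al. [5] use unsquared estimates to bound the bias of SGD iterates. Our induction is an instance of the classical a priori estimate for a contraction, applied to the partial sums of the update error.

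### B. Byzantine-Robust Learning

The triangle-inequality argument for the geometric median goes back at least to the breakdown analysis of Lopuhaä and Rousseeuw [7]. Bounds of this kind are used in federated learning by Wu et al. [11], whose constant is the one below, by Pillutla et al. [8], and in [12]. We reproduce the short argument and claim no novelty for it. Bolatov et al. [3] work with an unsquared robustness criterion, and Gaucher et al. [4] reduce Byzantine optimization to optimization with inexact gradients.

Robust aggregation with local steps is analyzed by Allouah et al. [2] and, under bounded gradients, by Zuo et al. [14]. These results concern full models and do not cover the BRCL filter. The proof in [12] is the only earlier proof of the present theorem that we know of. We invoke none of the cited results.

## III. PRELIMINARIES

### A. System Model and Objective

A server and $N$ clients minimize $F=\frac1N\sum_{n=1}^N F_n$ over $\mathbb R^d$ in $K$ rounds, starting from a fixed $x_0$. The coordinates are split into $I$ disjoint regions, and $v^i$ is the part of a vector $v$ in region $i$. In round $k$, client $n$ receives a mask $m_{k,n}\in\{0,1\}^d$, the indicator of a union of regions. The rule that turns resource budgets into masks plays no role in the proof.

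We write $\odot$ for the coordinatewise product and $\|\cdot\|$ for the Euclidean norm. For a random vector $X$, let
$$\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}.$$
This norm satisfies the triangle and Cauchy–Schwarz inequalities, and masking does not increase it.

### B. Byzantine Setting and Regional Coverage

In each round at most $f$ clients are Byzantine, and the rest are benign. The Byzantine set may change between rounds. Its messages are arbitrary and may depend on all benign messages.

Let $\mathcal N_k^i$ be the set of clients holding region $i$ in round $k$, and let $\mathcal H_k^i$ be its benign part. Put
$$\Gamma^*:=\min_{k,i}|\mathcal N_k^i|,\qquad \kappa_*:=\frac{2(\Gamma^*-f)}{\Gamma^*-2f}.$$
As in the analysis of [12], the masks and Byzantine sets form arbitrary given sequences. Remark VI.4 covers choices that depend on earlier rounds.

## IV. ALGORITHM

We recall one round of BRCL with learning rate $\eta>0$ and threshold $\tau>0$.

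### A. Local Update

A benign client $n$ starts from $x_{k,n,0}=m_{k,n}\odot x_k$. With $g_{k,n,t}$ a stochastic gradient of $F_n$ at $x_{k,n,t}$, it computes
$$x_{k,n,t+1}=x_{k,n,t}-\eta\, m_{k,n}\odot g_{k,n,t},\qquad 0\le t<T, \tag{1}$$
and sends $G_{k,n}=\sum_{t<T}m_{k,n}\odot g_{k,n,t}$.

### B. Region-Wise Detection and Aggregation

For each region the server computes a geometric median and a retained set,
$$\tilde G_k^i\in\arg\min_G\sum_{n\in\mathcal N_k^i}\|G-G_{k,n}^i\|,\qquad
\mathcal S_k^i=\big\{n\in\mathcal N_k^i:\|G_{k,n}^i-\tilde G_k^i\|<\tau\|\tilde G_k^i\|\big\}.$$
The aggregate $\bar G_k^i$ is the mean of $G_{k,n}^i$ over $\mathcal S_k^i$, or $\tilde G_k^i$ if that set is empty. Concatenating the regions gives $\tilde G_k,\bar G_k\in\mathbb R^d$, and the new model is
$$x_{k+1}=x_k-\eta\bar G_k. \tag{2}$$

## V. ANALYSIS

### A. Assumptions

The assumptions are those of [12]. The last three concern benign clients.

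**Assumption V.1** (Smoothness). Every $F_n$ is differentiable with $L$-Lipschitz gradient. Hence so is $F$.

**Assumption V.2** (Lower bound). $F\ge F_{\inf}>-\infty$. We write $\Delta_F:=F(x_0)-F_{\inf}$.

**Assumption V.3** (Pruning). $\|x_k-m_{k,n}\odot x_k\|\le\beta\|x_k\|$.

**Assumption V.4** (Noise). The noises $\zeta_{k,n,t}:=g_{k,n,t}-\nabla F_n(x_{k,n,t})$ are martingale differences in $t$, and $\mathbb E[\|\zeta_{k,n,t}\|^2\mid x_{k,n,t}]\le\sigma^2$.

**Assumption V.5** (Heterogeneity). $\|\nabla F_n(x)-\nabla F(x)\|\le\delta$ for all $x$.

Throughout this section we also suppose that $\Gamma^*\ge2f+1$ and $u:=\eta LT<1/2$. Define
$$\gamma_k:=\|\nabla F(x_k)\|_{\rm rms},\qquad
\rho_k:=\frac{\sigma}{\sqrt T}+\delta+L\beta\|x_k\|_{\rm rms}+u\gamma_k. \tag{3}$$

### B. Local-Update Error

**Lemma V.6** (Benign updates). *For every region $i$ and every $n\in\mathcal H_k^i$,*
$$\big\|G_{k,n}^i/T-\nabla F^i(x_k)\big\|_{\rm rms}\le R_k:=\frac{\rho_k}{1-u}.$$

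*Proof.* Drop the indices $k,n$ from $m$, $g_s$ and $\zeta_s$, and set
$$e_t:=\frac1T\sum_{s<t}m\odot\big(g_s-\nabla F(x_k)\big).$$
The vector in the statement is $e_T^i$. We show by induction that $\|e_t\|_{\rm rms}\le R_k$ for $t\le T$, starting from $e_0=0$. By (1),
$$x_{k,n,s}-x_k=(m\odot x_k-x_k)-\eta s\,m\odot\nabla F(x_k)-\eta Te_s. \tag{4}$$
The vector $g_s-\nabla F(x_k)$ differs from $\zeta_s$ by at most $\delta+L\|x_{k,n,s}-x_k\|$. Martingale differences are orthogonal, so $\|\sum_{s<t}\zeta_s\|_{\rm rms}\le\sigma\sqrt T$. With (4) and the induction hypothesis, this gives
$$\|e_t\|_{\rm rms}\le\frac{\sigma}{\sqrt T}+\frac1T\sum_{s<t}\Big(\delta+L\beta\|x_k\|_{\rm rms}+u\gamma_k+u\|e_s\|_{\rm rms}\Big)\le\rho_k+uR_k=R_k.\qquad\square$$

### C. Region-Wise Byzantine Robustness

**Lemma V.7** (Server update). *The error $\varepsilon_k:=\|\bar G_k/T-\nabla F(x_k)\|_{\rm rms}$ satisfies*
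$$\varepsilon_k\le\tau\gamma_k+(1+\tau)\kappa_*\sqrt I\,R_k. \tag{5}$$

*Proof.* Let $w=\tilde G_k/T$ and $v=\bar G_k/T$. Fix a region $i$, and put $z_n=G_{k,n}^i/T$, $\theta=\nabla F^i(x_k)$ and $h=|\mathcal H_k^i|\ge\Gamma^*-f>f$. Since $w^i$ is a geometric median of the $z_n$, the triangle inequality gives
$$0\ge\sum_{n\in\mathcal N_k^i}\big(\|w^i-z_n\|-\|\theta-z_n\|\big)\ge\sum_{n\in\mathcal H_k^i}\big(\|w^i-\theta\|-2\|z_n-\theta\|\big)-f\|w^i-\theta\|.$$
By Lemma V.6, $\|w^i-\theta\|_{\rm rms}\le\frac{2h}{h-f}R_k\le\kappa_*R_k$. Summing squares over the regions yields $\|w-\nabla F(x_k)\|_{\rm rms}\le\kappa_*\sqrt I\,R_k$.

The ball with center $w^i$ and radius $\tau\|w^i\|$ contains $w^i$ and every retained $z_n$, so it contains $v^i$. Hence $\|v-w\|\le\tau\|w\|$, and
$$\|v-\nabla F(x_k)\|\le\tau\|\nabla F(x_k)\|+(1+\tau)\|w-\nabla F(x_k)\|.$$
Taking root mean squares proves (5). $\square$

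By (2), (5) and induction on $k$, every $x_k$ has a finite second moment. Since $F$ grows at most quadratically, all expectations below are finite.

## VI. MAIN RESULT

Fix any constants satisfying
$$a_\sigma\ge3T,\qquad a_\delta\ge3T^2,\qquad a_\beta\ge6L^2T^2,\qquad a_g\ge6u^2T^2. \tag{6}$$
With $c_\tau:=4\tau^2+2$, define
$$(b_\sigma,b_\delta,b_\beta):=c_\tau\kappa_*^2\,(a_\sigma,a_\delta,a_\beta),\qquad b_g:=c_\tau\kappa_*^2a_g+4\tau^2T^2,$$
$$c_{\rm des}:=\frac34-u-\frac{I(1+u)b_g}{T^2}.$$
The constants of [12, Eq. (39)] are, with $q_\eta=(1-4u^2)^{-1}$,
$$a_\sigma=3T+6q_\eta u^2T,\quad a_\delta=3T^2+16q_\eta u^2T^2,\quad a_\beta=6q_\eta L^2T^2,\quad a_g=16q_\eta u^2T^2.$$
They satisfy (6) because $q_\eta\ge1$. For that choice, the next statement is exactly [12, Theorem VI.1]. Taking equality in (6) gives a smaller bound under a weaker condition.

**Theorem VI.1** (Convergence to a stationary neighborhood). *Let Assumptions V.1–V.5 hold, with $\Gamma^*\ge2f+1$, $u=\eta LT<1/2$ and $c_{\rm des}>0$. Then the BRCL iterates satisfy*
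$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{\Delta_F}{c_{\rm des}\eta TK}+\frac{I(1+u)}{c_{\rm des}T^2}\Big(b_\sigma\sigma^2+b_\delta\delta^2+\frac{b_\beta\beta^2}{K}\sum_{k=0}^{K-1}\mathbb E\|x_k\|^2\Big). \tag{7}$$

*Proof.* Fix $k$, and put $\omega:=(1-u)\varepsilon_k$ and $B_k:=b_\sigma\sigma^2+b_\delta\delta^2+b_\beta\beta^2\mathbb E\|x_k\|^2$. Multiplying (5) by $1-u$ clears the denominator of $R_k$:
$$\omega\le\tau\gamma_k+\tau\kappa_*\sqrt I\rho_k+\kappa_*\sqrt I\rho_k.$$
Apply Cauchy–Schwarz to this sum with weights $\frac14+\frac14+\frac12=1$, and to the sum (3) with weights $\frac13+\frac13+\frac16+\frac16=1$. By (6) and $I\ge1$,
$$\omega^2\le4\tau^2\gamma_k^2+Ic_\tau\kappa_*^2\Big(\frac{3\sigma^2}{T}+3\delta^2+6L^2\beta^2\mathbb E\|x_k\|^2+6u^2\gamma_k^2\Big)\le\frac{I}{T^2}\big(B_k+b_g\gamma_k^2\big). \tag{8}$$

Write (2) as $x_{k+1}=x_k-\eta T(\nabla F(x_k)+e)$, so that $\|e\|_{\rm rms}=\varepsilon_k$. Expanding the smoothness inequality $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ gives
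$$\frac{F(x_{k+1})-F(x_k)}{\eta T}\le-\Big(1-\frac u2\Big)\|\nabla F(x_k)\|^2-(1-u)\langle\nabla F(x_k),e\rangle+\frac u2\|e\|^2. \tag{9}$$
Because the cross term carries the factor $1-u$, its expectation is at most $\gamma_k\omega$. Also $\varepsilon_k\le2\omega$, since $u<1/2$. Therefore
$$\begin{aligned}
\frac{\mathbb EF(x_{k+1})-\mathbb EF(x_k)}{\eta T}
&\le-\big(1-\tfrac u2\big)\gamma_k^2+\gamma_k\omega+2u\omega^2\\
&=-\big(\tfrac34-u\big)\gamma_k^2+(1+u)\omega^2-(1-2u)\big(\tfrac{\gamma_k}2-\omega\big)^2-u(\gamma_k-\omega)^2\\
&\le-c_{\rm des}\gamma_k^2+\frac{I(1+u)}{T^2}B_k,
\end{aligned} \tag{10}$$
where the last step drops the two final squares and uses (8). Averaging over $k<K$ and using $F(x_K)\ge F_{\inf}$ proves (7). $\square$

The proof of the main theorem is now complete. The same estimates give the following additional result.

**Corollary VI.2** (Explicit stepsize for every $\tau<1$). *Let Assumptions V.1–V.5 hold, with $\Gamma^*\ge2f+1$ and $0<\tau<1$. Put*
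$$\lambda:=(1+\tau)\kappa_*\sqrt I,\qquad\eta_0:=\frac{1-\tau}{2\lambda LT},\qquad\nu_k:=\frac{\sigma}{\sqrt T}+\delta+L\beta\|x_k\|_{\rm rms}.$$
*For every $0<\eta\le\eta_0$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x_k)\|^2\le\frac{6\Delta_F}{(1-\tau)\eta TK}+\frac{16\lambda^2}{(1-\tau)^2}\cdot\frac1K\sum_{k=0}^{K-1}\nu_k^2. \tag{11}$$
*If $K\ge(\Gamma^*-f)/(T\eta_0^2)$, one may take $\eta=\sqrt{(\Gamma^*-f)/(TK)}$. The first term is then $6\Delta_F/\big((1-\tau)\sqrt{TK(\Gamma^*-f)}\big)$.*

*Proof.* Let $s=(1-\tau)/3$. Since $\lambda\ge2$, we have $u\le1/4$ and $\lambda u/(1-u)\le2s$. Thus (5) gives $\varepsilon_k\le(1-s)\gamma_k+\frac43\lambda\nu_k$, and convexity of the square gives
$$\varepsilon_k^2\le(1-s)\gamma_k^2+\frac{16\lambda^2\nu_k^2}{9s}.$$
As $\gamma_k\varepsilon_k\le(\gamma_k^2+\varepsilon_k^2)/2$, the right side of (9) has expectation at most $(\varepsilon_k^2-\gamma_k^2)/2$. Substituting and averaging over $k$ proves (11). $\square$

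**Remark VI.3** (Interpretation of the stepsize). The condition $c_{\rm des}>0$ forces $\tau^2<3/(16I)$, whereas Corollary VI.2 needs only $\tau<1$. The corresponding corollary of [12] assumes
$$I\Big[\tfrac{16}{255}(4\tau^2+2)\kappa_*^2+4\tau^2\Big]\le\tfrac3{16}.$$
No parameters meet that condition, since $\kappa_*\ge2$ makes its left side at least $128/255$. Corollary VI.2 supplies the intended rate under conditions that can be met. As in [12], the rate describes only the optimization term, and the factor $\Gamma^*-f$ enters through the stepsize. The residual term need not vanish as $K$ grows.

**Remark VI.4** (Random masks and Byzantine sets). Suppose the masks and the Byzantine set are chosen at the start of each round, at random or from the past, with coverage always at least $\Gamma^*$. Suppose also that Assumption V.4 holds conditionally on the past and on these choices. The argument through (10) then applies with conditional expectations. Taking total expectations in (10) gives (7) again.

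**Remark VI.5** (Comparison with the original proof). The median inequality, the observation that the filter keeps the average in a ball, and the final telescoping are shared with [12]. The accumulated drift $D_{k,n}$ is gone, together with its summed quadratic recursion, the factor $q_\eta$, and the second error decomposition [12, Lemmas V.6 and V.7]. The noise is estimated once. The sources of error are separated once, in (8), instead of at each stage. The crude induction costs nothing because (9) keeps the exact cross term, whereas [12, Eqs. (62) and (63)] bounds the linear and quadratic terms separately.

## VII. CONCLUSION

The convergence theorem for BRCL follows from one induction on the update error, the classical median inequality, and one expansion of the smoothness inequality. This route keeps the original hypotheses, improves the constants, and yields a valid stepsize for every threshold below one. The induction does not involve the aggregation rule, so it can be reused for other robust methods with masked local steps.
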